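# Optimal Thinning of Recycled Path Libraries in Planar Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path-recycling forward model stores N simulated photon paths and re-weights them for every candidate absorber. Its multi-resolution version keeps nested random subsets of n paths, with error of order n^{-1/2}. We ask how small the error can be when the subsets are chosen deliberately, once, before the absorber is known.

We answer this for bounded absorbers in the plane, with fixed, bounded, reciprocal scattering and an exponential tail for the number of collisions. With high probability, one nested family of equally weighted subsets reproduces the full library with uniform error n^{-1} over all disks, n^{-7/8} over all convex plumes, and n^{-3/4} over absorbers of bounded variation, each up to a factor N^ε. If detected paths can be arbitrarily long, no n stored paths with nonnegative weights approximate the exact model with a better exponent. The main step shows that the matrix of recycling weights has factorization norm at most N^ε, although the weights are nonsmooth and depend nonlinearly on arbitrarily many flights.

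**Keywords:** linear transport; path recycling; perturbation Monte Carlo; discrepancy; thinning; inverse problems

## 1 Introduction

Perturbation Monte Carlo [11] and path recycling [1, 8] simulate photons once in a reference medium and evaluate the forward model in other media by changing the weights of the stored paths. Bal, Langmore and Marzouk [1] use this to infer a disk-shaped absorbing plume in a planar atmosphere. Their resolution levels are nested random subsets of the stored library, and their measure of cost is the number of paths recycled. Since one subset is reused throughout a long Markov chain, it is natural to ask which paths should be kept, and how few will do.

We determine the exponents. Suppose that the forward model is needed to uniform accuracy δ, and that the library has size δ^{-b} for a fixed b > 2. Under Assumptions 2.1 and 2.2 below, which describe diffuse multiple scattering in the plane, the number of paths that must be kept is as follows, up to factors δ^{o(1)}. The best subsets are allowed any nonnegative weights, but equal weights suffice.

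| Absorbers of bounded strength | Random subset | Best subset |
|---|---|---|
| disks | δ^{-2} | δ^{-1} |
| convex plumes | δ^{-2} | δ^{-8/7} |
| bounded variation | δ^{-2} | δ^{-4/3} |

Thinning a sample by repeated balanced halving is a standard use of discrepancy theory. Subgaussian versions appear in [3, 6, 9, 15], and the role of the factorization norm is developed in [14]. These results give rates near 1/n for suitable smooth, low-rank or positive definite kernels. They do not supply the required factorization here. Path space has unbounded dimension, a weight has a square-root singularity whenever a flight grazes a disk, and two of our classes are infinite dimensional.

The geometric precedents concern points rather than paths. For measuring area with n points, the optimal exponents are 3/4 for disks [4] and 2/3 for convex sets [5, 17]. The Buffon discrepancy of [12, 18] concerns the number of crossings of a set of segments with a test line. We know of no earlier bound beyond the Monte Carlo rate that is uniform over these classes for multiply scattered paths.

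Our upper bound starts from a coincidence of exponents. In the plane, a plume almost belongs to H^{1/2}, and integration along a segment almost belongs to H^{-1/2}. Optical depth therefore factors through a Hilbert space with only logarithmic loss. Exponentiating this factorization directly loses a power of N, and the main work is to avoid that loss. For the lower bound we show that an accurate subset must place its flights on a small set of lines having a short description. Few multiply scattered paths in the library can do so.

Several ingredients are borrowed. The truncated product expansion is in the spirit of [7]. The decomposition of convex sets into triangles follows [5], the use of polygonal caps follows [17], and the Fourier average over disks follows [4].

Section 2 states the results, Section 3 describes the halving scheme, and Section 4 gives the consequence for posteriors. Proofs are in the appendices.

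## 2 Thinning a Path Library

### 2.1 Basic setup

The domain R lies in the closed unit disk 𝔹. A path ω consists of consecutive segments s_1, …, s_τ, and P is its law in the reference medium. Fix a detector bin 𝒟 with P[𝒟] > 0 and put Q = P[· | 𝒟]. The *library* consists of N = 2^L independent paths ω^1, …, ω^N with law Q.

For an added absorption a ≥ 0, set

$$I_a(\omega)=\sum_{k\le\tau}\int_{s_k}a,\qquad W_a=e^{-I_a},\qquad F_\infty(a)=\mathbb E_Q W_a,\qquad F_S(a)=\frac1{|S|}\sum_{i\in S}W_a(\omega^i).$$

The detector reading is P[𝒟]F_∞(a). For a random set S, F_S is the estimator (24) of [1] without its prefactor.

Fix M > 0. Let 𝒜_0 be the set of Lipschitz functions a: ℝ² → [0, M] supported in 4𝔹 with ∫|∇a| ≤ 10M. We consider three classes, each with an exponent κ.

- 𝒜_disk consists of the functions α1_K with 0 ≤ α ≤ M and K a closed disk of radius at most 1 centered in 2𝔹. Here **κ = 1**.
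- 𝒜_cvx is defined likewise, with K ⊂ 𝔹 compact and convex. Here **κ = 7/8**.
- 𝒜_BV consists of the pointwise limits of sequences in 𝒜_0. Here **κ = 3/4**.

The last class is convex and contains the other two.

Write ℓ(s) for the line through s, and let ℱ_k be generated by s_1, …, s_k. For a set E of lines, |E| is its motion-invariant measure. Given a direction v_0, that of the sun, |E|_0 is the one-dimensional measure of the lines in E parallel to v_0. Put ν(E) = |E| + |E|_0. An event involving s_k includes the requirement k ≤ τ.

**Assumptions 2.1.** There is a constant C_0 such that:

(i) P[τ > k] ≤ C_0 e^{-k/C_0} for all k.

(ii) For k ≥ 2, given ℱ_{k−1}, the direction of s_k has a sub-probability density at most C_0.

(iii) P[ℓ(s_k) ∈ E] ≤ C_0 ν(E) for all k and E.

The lower bound needs two more conditions.

**Assumptions 2.2.**

(iv) P[ |s_k| ≥ t, ℓ(s_{k′}) ∈ E | ℱ_{k−1} ] ≤ C_0|E|/t whenever 2 ≤ k < k′ and t > 0.

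(v) The total length of a path is not essentially bounded under Q.

Condition (i) holds, for instance, if each interaction absorbs with probability bounded below. Condition (v) says that the detector sees arbitrarily long paths. The other conditions follow from the usual transport model.

**Lemma 2.1.** *Suppose that ∂R is piecewise C¹, that every line meets R in a bounded number of intervals, and that the extinction σ is bounded. Let a photon leave a collision with sub-probability density θ(r, v′→v) in the volume and Θ(r, v′→v)|n̂·v| on the boundary. Suppose that θ and Θ are bounded and reciprocal, that is, unchanged under (v′, v) ↦ (−v, −v′). Let the source be incoming radiation of bounded radiance, or a parallel beam of bounded intensity. Then (ii), (iii) and (iv) hold.*

### 2.2 The error exponents

**Theorem 2.1.** *Let Assumptions 2.1 hold and let ε > 0. With probability tending to one as N → ∞, there are nested sets S_1 ⊂ S_2 ⊂ S_4 ⊂ … ⊂ S_N, with |S_n| = n, such that for all three classes and all dyadic n ≤ N,*

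$$\sup_{a\in\mathcal A}|F_{S_n}(a)-F_{S_N}(a)|\le N^{\varepsilon}n^{-\kappa}.\tag{1}$$

*Moreover, |F_{S_N} − F_∞| ≤ N^{−1/2+ε} uniformly on 𝒜_BV.*

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold and let ε > 0. With probability tending to one, the following holds for all three classes, all n ≤ N, and all weights w_i ≥ 0 of which at most n are nonzero:*

$$\sup_{a\in\mathcal A}\Big|\sum_i w_iW_a(\omega^i)-F_\infty(a)\Big|\ge N^{-\varepsilon}n^{-\kappa}.\tag{2}$$

The two theorems match for n ≤ N^{1/(2κ)}, which is the range in which thinning error dominates the Monte Carlo error of the library. They give the last column of the table at once.

**Corollary 2.1.** *Under both sets of assumptions, fix b > 2 and put δ = N^{−1/b}. The least number of library paths that, with nonnegative weights, approximate F_∞ within δ on 𝒜 is δ^{−1/κ+o(1)} in probability.*

## 3 The Halving Scheme

Constants C, c > 0 may depend on the model, M and ε. We write X ≲ Y for X ≤ CL^C Y, and we take ε < 1 and N large.

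### 3.1 Factorization of the weights

For a real function T(x, y), let γ₂(T) be the infimum of sup‖u_x‖ · sup‖v_y‖ over Hilbert space representations T(x, y) = ⟨u_x, v_y⟩. This norm is submultiplicative under pointwise products, so γ₂(e^T) ≤ e^{γ₂(T)}. It is subadditive under partitions of the set of x. If that set is finite, then γ₂(T) ≤ sup_y ‖T(·, y)‖₂.

Take a smooth φ ≥ 0, supported in [−1, 1]², whose integer translates sum to one. Define

$$\varphi_{j,q}=\varphi(2^j\cdot-q),\qquad \bar a_{j,q}=4^j\!\int a\,\varphi_{j,q},\qquad a_j=\sum_{q\in\mathbb Z^2}\bar a_{j,q}\varphi_{j,q}.$$

We first treat one flight at one spatial resolution.

**Lemma 3.1.** *For j ≥ 4, the function T_j(s, a) = exp(−∫_s a_j), defined for segments s ⊂ 𝔹 and a ∈ 𝒜_0, satisfies γ₂(T_j) ≤ Cj⁵.*

A library path can have order L flights, so multiplying these bounds is not enough. The next theorem uses the fact that few flights of one path can be sensitive to fine scales of the same absorber.

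**Theorem 3.1.** *Under Assumptions 2.1, for every ε > 0, with probability tending to one,*

$$\gamma_2\big((W_a(\omega^i))_{i\le N,\ a\in\mathcal A_{BV}}\big)< N^{\varepsilon}.$$

### 3.2 The algorithm

Put Λ = N^ε and write W_a(ω^i) = ⟨U_i, V_a⟩, with ‖U_i‖ ≤ 1 and ‖V_a‖ ≤ Λ. Let ℋ_j = H^{1/2+1/j}(ℝ²), and let μ_i ∈ ℋ_L represent the functional f ↦ I_f(ω^i). Put B = max(1, max_i‖μ_i‖). With e_i the coordinate vectors, define

$$m_i=(\mu_i/B,\ e_i),\qquad z_i=\tfrac12\,(U_i\otimes m_i,\ e_i,\ 1),\qquad\text{so that }\|z_i\|\le1 .$$

The Gram–Schmidt walk [2, Theorem 1.3], applied to (z_i)_{i∈S}, produces random signs χ_i with

$$\mathbb E\exp\Big\langle y,\sum_{i\in S}\chi_iz_i\Big\rangle\le e^{20\|y\|^2}\qquad\text{for all }y.\tag{3}$$

We also need the retained flights to stay evenly distributed. Consider the set of lines that pass within r of a point x ∈ 5𝔹 at an angle at most β to a direction v. Let ℰ be the family of these sets with r ≤ 10 and all parameters on a grid of mesh 1/N. It has N^{O(1)} members. Let c_S(E) count the segments of paths in S whose lines belong to E. Call S *spread* if

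$$c_S(E)\le C_2L^3\big(1+|S|\,\nu(E)\big)\qquad\text{for all }E\in\mathcal E,$$

where C_2 is a sufficiently large constant.

**Algorithm 1** Nested libraries

```
1: Set S_N = {1, ..., N}
2: for n = N, N/2, ..., 2 do
3:    Draw signs for (z_i), i in S_n, by the Gram–Schmidt walk
4:    Flip as few signs as possible to make their sum zero
5:    Let S_{n/2} be the set of indices with sign +1
6:    If (4) or (5) below fails, return to line 3
7: end for
```

**Lemma 3.2.** *Under Assumptions 2.1, with probability tending to one the library has the following property. For every spread S of even size n, lines 3–5 produce, with probability at least 1/2, a half S′ such that*

$$\sup_{a\in\mathcal A}|F_{S'}(a)-F_S(a)|\lesssim\Lambda n^{-\kappa}\quad\text{for all three classes},\tag{4}$$

$$c_{S'}(E)\le\tfrac12(1+1/L)\,c_S(E)+C_3L^3\quad\text{for all }E\in\mathcal E.\tag{5}$$

*The constant C_3 does not depend on C_2.*

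## 4 Use in an Inverse Problem

Apply Theorem 2.1 to each of finitely many detector bins. Fix the data and a nondegenerate Gaussian noise covariance, and put δ = N^ε n^{−κ}. The log-likelihoods built from S_n and from the full library differ by at most Cδ throughout the class.

Consequently, for every prior on the class, the two posteriors have a density ratio between e^{−Cδ} and e^{Cδ}. A two-level Metropolis chain using these posteriors accepts every pre-accepted proposal with probability at least e^{−Cδ}. The same subsets work for every prior and every data set. Thinned paths are not independent, so this uniform bound takes the place of the central limit intervals of [1].

## 5 Conclusions and Outlook

For planar transport satisfying our assumptions, a library of N paths can be reduced to about N^{1/2} paths for disks, N^{4/7} for convex plumes, and N^{2/3} for absorbers of bounded variation. The error remains N^{−1/2+o(1)}, and these sizes are optimal in exponent. The full library must still be simulated once.

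The results are asymptotic. We have not estimated the constants or the cost of the selection, and we report no numerical tests. Scattering is held fixed, so the atmospheric constant of [1] is not varied. The lower bound does not cover signed weights or paths designed outside the library. In three dimensions the coincidence of Sobolev exponents fails, and we do not know the optimal rates.

## A Proofs

*Proof of Lemma 2.1.* Condition (ii) is the boundedness of the kernels. Let 𝔪 be the measure σ dr dv in the volume and |n̂·v| dS dv on the incoming boundary.

Emission according to 𝔪 produces unit flux. Indeed, along a backward ray of length T,

$$\int_0^T\sigma\, e^{-\int_0^t\sigma}\,dt+e^{-\int_0^T\sigma}=1.$$

By reciprocity, the emission after the next collision is therefore at most 𝔪. Thus, once the initial state of a segment has law at most A𝔪, the same holds for every later segment. The image of 𝔪 on lines has bounded density, because σ and the number of entries into R are bounded.

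For either source, the first collision point has density at most Cσ in the volume and at most C on the boundary. Hence s_2 starts with law at most C𝔪. The source itself gives (iii) for k = 1, so (iii) holds for all k.

Finally, consider a flight of length at least t from a fixed point, with bounded directional density. Its endpoint has density at most Cσ/t in the volume and C/t on the boundary. The next segment starts with law at most (C/t)𝔪, which gives (iv). ∎

**Estimates for a_j.** For a ∈ 𝒜_0 we have 0 ≤ a_j ≤ M and ‖∇^k a_j‖_∞ ≤ C2^{jk} for k = 1, 2. The Poincaré and W^{1,1} trace inequalities, applied on enlarged squares of side C2^{−j} and summed, give

$$\|\nabla a_j\|_1\le C\|\nabla a\|_1,\qquad \int_s|a-a_j|\le C\int_{\operatorname{dist}(x,s)\le C2^{-j}}|\nabla a|\,dx,\tag{6}$$

$$a_{j+1}-a_j=\sum_{q,q'}c_{q,q'}\,\varphi_{j+1,q}\,\varphi_{j,q'},\qquad\sum|c_{q,q'}|\le C2^j.\tag{7}$$

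Here c_{q,q′} = ā_{j+1,q} − ā_{j,q′}, and the sum runs over pairs with overlapping supports.

For j ≥ 4 we also have

$$\Big|\int_sf\Big|\le C\sqrt{j|s|}\,\|f\|_{\mathcal H_j},\qquad\|f\|_{\mathcal H_j}^2\le Cj\|\nabla f\|_1.\tag{8}$$

The first inequality is the trace theorem, with the constant given by ∫(1+t²)^{−1/2−1/j}dt ≤ Cj. The second holds when f is supported in C𝔹, |f| ≤ C and |∇f| ≤ C2^j. To see it, use ‖f‖₂² ≤ C‖∇f‖₁, and for |h| ≤ 1 integrate

$$\|f(\cdot+h)-f\|_2^2\le C\|\nabla f\|_1\,|h|\min(1,2^j|h|)$$

against |h|^{−3−2/j}dh.

**The typical library.** Put τ̄ = C_1L, with C_1 so large that Q[τ > τ̄] ≤ N^{−3}. By (iii), Chernoff's bound and a union bound, with probability at least 1 − 1/N all library paths have τ ≤ τ̄ and

$$c_{S_N}(E)\le CL\big(L+N\nu(E)\big)\qquad\text{for all }E\in\mathcal E.\tag{9}$$

We work on this event. Then S_N is spread, and B ≲ 1 by (8).

Let S be spread, with n = |S|, and regard I_f as a vector in ℝ^S. At most ≲ 1 + nr of its segments meet any disk of radius r ≥ 1/N. Together with (6), this gives

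$$\|I_a-I_{a_L}\|_1\lesssim1.\tag{10}$$

Both (7) and (10) extend to 𝒜_BV by bounded convergence.

If a bounded f is supported within C/N of a curve of length l, a covering by disks of radius C/N gives

$$\|I_f\|_1\lesssim l+1/N.\tag{11}$$

Next let a bounded f be supported in an l × w rectangle, with 1/N ≤ w ≤ l ≤ C, whose long side makes the angle β_0 with v_0. Then

$$\|I_f\|_2^2\lesssim l^2+\frac{n\,l\,w^2}{\max(\beta_0,\,w/l)}.\tag{12}$$

Indeed, group the segments meeting the rectangle by their dyadic angle β ≥ w/l to the long side, including smaller angles in the first group. In each group the chords have length at most Cw/β, and the lines pass within Clβ of the center. The group therefore has ≲ 1 + nlβ² + nlβ·1{β_0 ≤ Cβ} members. Sum over β, and use τ ≤ τ̄ to pass from segments to paths.

*Proof of Lemma 3.1.* By symmetry, consider segments on lines y = px + q with |p| ≤ 1, so that |q| ≤ 2. Cut s at the first and last vertical lines x ∈ j^{−2}ℤ that it meets. This leaves a core, possibly empty, and ends of total length O(j^{−2}).

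By (8), the integral of a_j over the ends has γ₂ norm at most C. So does its exponential.

The core projects onto one of O(j⁴) intervals [x_0, x_1]. Fix one, and put

$$g(p,q)=\int_{x_0}^{x_1}a_j(x,px+q)\,dx.$$

Its Fourier transform in q is ∫_{x_0}^{x_1} e^{ipxξ} ã_j(x, ξ)dx, where ã_j is the transform of a_j in y. Differentiating in q or p inserts a factor iξ or ixξ. Plancherel's theorem in p contributes 2π/|ξ|. Hence

$$\|\nabla g\|_2^2\le C\iint|\xi|\,|\tilde a_j(x,\xi)|^2\,dx\,d\xi\le Cj.$$

Let Ψ be exp(−√(1+p²) g) times a fixed smooth cutoff equal to one on [−1, 1] × [−2, 2]. Then ‖Ψ‖_{H¹} ≤ C√j and ‖Ψ‖_{H²} ≤ C4^j. Interpolation gives ‖Ψ‖_{H^{1+1/j}} ≤ C√j.

Point evaluation on H^{1+1/j}(ℝ²) has norm at most C√j. The core factor Ψ(p, q) thus has γ₂ norm at most Cj. Summing over the intervals proves the lemma. ∎

*Proof of Theorem 3.1.* Since there are finitely many rows, bounded convergence reduces the claim to a ∈ 𝒜_0. By (10), replacing a by a_L changes the matrix by one of γ₂ norm ≲ 1.

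Choose

$$\eta=\varepsilon/4,\qquad b=2(C_1+4)/\eta,\qquad \eta'=\eta/(b+C_1),$$

and then a large constant j_0. Put Δ_{j_0} = T_{j_0}, and Δ_j = T_j − T_{j−1} for j_0 < j ≤ L. Then

$$W_{a_L}(\omega)=\sum_{\mathbf j}\prod_{k\le\tau}\Delta_{j_k}(s_k,a),\qquad|\mathbf j|:=\sum_{k:\,j_k>j_0}j_k.$$

Let W′ be the part of the sum with |**j**| ≤ bL, and let W″ be the rest.

*Step 1: the main part.* Fix the value of τ and an index **j**. The factors with j_k = j_0 multiply to ∏_q exp(−u_q ā_{j_0,q}). Here q takes at most C4^{j_0} values, and u_q ∈ [0, 2τ̄] depends only on the path. For 0 ≤ y ≤ M,

$$e^{-uy}=1-\int_0^Mue^{-ut}\,\mathbf 1_{t\le y}\,dt.$$

Each factor of the product over q therefore has γ₂ norm at most C√L, and the whole product has norm ≲ 1. Lemma 3.1 bounds the remaining factors. Summing over τ and **j** gives

$$\gamma_2(W')\lesssim2^{\eta'bL}\Big(1+\sum_{j>j_0}Cj^52^{-\eta'j}\Big)^{\bar\tau}\le N^{\eta'(b+C_1)}=N^{\eta},$$

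provided that j_0 is large.

*Step 2: a majorant with a short description.* Put t_j = 2^{−ηj}. The ε-net theorem [10] says that, for a planar measure of bounded mass, some set of O(t^{−1}log(2/t)) points in its support meets every rectangle of mass at least t. Apply it to |∇a|dx with t = t_j, and round the points to the grid 2^{−j}ℤ². This gives a set X_j of at most Ct_j^{−2} points.

Call s *j-marked* if ℓ(s) passes within C2^{−j} of a point of X_j that lies at distance at least t_j from the start of s.

Suppose that s is not j-marked. Remove an initial piece of length C′t_j, with C′ large. The rectangle surrounding the remainder with the margin required by (6) contains no point of the net, so its mass is below t_j. Applying (6) at levels j and j − 1 gives |Δ_j(s, a)| ≤ Ct_j. Thus, for every s and j > j_0,

$$|\Delta_j(s,a)|\le\Phi_j(s):=Ct_j+\mathbf 1\{s\text{ is }j\text{-marked}\}.$$

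By (ii), for k ≥ 2 the conditional probability that s_k is j-marked is at most C2^{−j}t_j^{−3} ≤ Ct_j. Define

$$Y(\omega)=\prod_{k=2}^{\min(\tau,\bar\tau)}\Big(1+\sum_{j_0<j\le L}t_j^{-1/2}\Phi_j(s_k)\Big).$$

For large j_0, each factor has conditional expectation at most 2. Hence 𝔼_P Y ≤ N^{C_1}, and Q[Y > N^{C_1+2}] ≤ CN^{−2}.

*Step 3: uniformity in a.* The function Y depends on a only through (X_j)_{j≤L}, which has at most exp(CL²N^{2η}) possible values. For a fixed value, the probability that N^{3η} or more library paths have Y > N^{C_1+2} is at most (C/N)^{N^{3η}}. With probability tending to one, therefore, fewer than N^{3η} paths are exceptional in this sense, simultaneously for all a.

Each term of W″ has ∏_{j_k>j_0} t_{j_k}^{−1/2} ≥ N^{ηb/2}. Also |Δ_{j_0}| ≤ 1, and the factor coming from the first segment is at most N. On a nonexceptional path this yields

$$|W''|\le N^{1-\eta b/2}\,Y\le1/N.$$

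On an exceptional path, |W″| ≤ 1 + |W′| ≲ N^η. Every column of W″ consequently has ℓ² norm ≲ N^{5η/2}, and this bounds γ₂(W″). Since 5η/2 < ε, the theorem follows. ∎

*Proof of Lemma 3.2.* Define a Euclidean norm on ℝ^S by

$$\|x\|_*=\min\{\|y\|:\ \langle m_i,y\rangle=x_i\text{ for all }i\in S\}.$$

Then ‖x‖_* ≤ ‖x‖₂ and ‖I_f‖_* ≤ B‖f‖_{ℋ_L}. Let G be the centered Gaussian linear form on ℝ^S with 𝔼G(x)² = ‖x‖_*².

*Step 1: removal of the nonlinearity.* Put Z_a = Σ_{i∈S} χ_i W_a(ω^i). We have

$$W_a-W_{a'}=-I_{a-a'}\int_0^1W_{a'+t(a-a')}\,dt.$$

Since 𝒜_BV is convex, the integral evaluated at ω^i equals ⟨U_i, V⟩ for some V with ‖V‖ ≤ Λ. Apply (3) in the direction V ⊗ y, where y attains ‖I_{a−a′}‖_*. It shows that Z_a − Z_{a′} is subgaussian with parameter CΛ‖I_a − I_{a′}‖_*.

Talagrand's comparison theorem [19, §8.6] bounds the expected supremum of a centered process with subgaussian increments by a constant times that of the Gaussian process with the same metric. Hence

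$$\mathbb E\sup_{a\in\mathcal A}|Z_a-Z_0|\le C\Lambda\,\mathbb E\sup_{a\in\mathcal A}|G(I_a)|.\tag{13}$$

*Step 2: the Gaussian supremum.* Call the following functions *atoms*: the functions φ_{0,q} and φ_{j+1,q}φ_{j,q′} with j < L that occur in the expansions of members of 𝒜_BV, and the functions (1_K)_L with K a disk or triangle in 4𝔹.

The vectors I_f of atoms have a net of cardinality N^{O(1)} at ℓ¹ distance N^{−3}. The Gaussian maximal inequality therefore gives a random variable Ξ, with 𝔼Ξ ≲ 1, such that

$$|G(x)|\le\Xi\|x\|_1\ \text{ for all }x,\qquad|G(I_f)|\le\Xi\,(\|I_f\|_*+N^{-2})\ \text{ for all atoms }f.$$

By (10), we may replace a by a_L. By (8), every atom satisfies ‖I_f‖_* ≲ ‖∇f‖₁^{1/2}. For f = (1_K)_L, approximation in (6) shows that ‖∇f‖₁ is at most C times the perimeter of K.

*Disks.* The function a_L is a bounded multiple of one atom, so the supremum is ≲ Ξ.

*Bounded variation.* For an atom in (7), put r = 2^{−j}. Then (8) and (12) give

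$$\|I_f\|_*\lesssim\min\big(r^{1/2},\ r+n^{1/2}r^{3/2}\big)\le r+n^{1/4}r.$$

The coefficients at this scale sum to at most C/r. Summing over j, and including the boundedly many atoms φ_{0,q}, gives a supremum ≲ Ξn^{1/4}.

*Convex plumes.* For m = 8, 16, …, N, choose support points of K for the m equally spaced normals, retaining earlier choices. Let K_m be their convex hull.

Up to null sets, K_{2m}∖K_m is a disjoint union of m triangles. The p-th triangle has base l_p and height at most Cl_p/m, and the normal to its base lies in the p-th angular interval. Moreover Σ_p l_p ≤ 2π.

The octagon K_8 is a union of at most six triangles and contributes ≲ Ξ. The set K∖K_N lies within C/N of ∂K_N, so it contributes ≲ Ξ by (11). The triangles with l_p/m < 1/N also contribute ≲ Ξ in total, again by (11).

For each remaining triangle, let β_p be the larger of 1/m and the angle between its base and v_0. Its atom satisfies

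$$\|I_f\|_*\lesssim\min\big(l_p^{1/2},\ l_p+n^{1/2}l_p^{3/2}m^{-1}\beta_p^{-1/2}\big)\le l_p+n^{1/8}\,l_p^{3/4}\,\big(m^{-1}\beta_p^{-1/2}\big)^{1/4}.$$

Since m^{−1}Σ_p β_p^{−1/2} ≤ C, Hölder's inequality bounds the sum over p by Cn^{1/8}. Summing over m gives a supremum ≲ Ξn^{1/8}.

In all three cases, the right side of (13) is ≲ Λn^{1−κ}.

*Step 3: selection of the half.* The last coordinate of z_i shows that |Z_0| = |Σχ_i| ≤ C with probability at least 0.9.

For E ∈ ℰ, let x_i ≤ τ̄ count the segments of ω^i with lines in E. The middle coordinates of z_i and a union bound show that, with probability at least 0.9, every E ∈ ℰ satisfies

$$\Big|\sum\chi_ix_i\Big|\le CL\sqrt{c_S(E)}\le c_S(E)/L+CL^3.$$

By Markov's inequality, each of the three suprema in (13) is at most ten times its mean with probability at least 0.9. All five events hold with probability at least 1/2.

On their intersection, line 4 flips O(1) signs. This changes Z_a by O(1) and each count by O(L). After the flips, F_{S′} − F_S = Z_a/n, and (4) and (5) follow. ∎

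*Proof of Theorem 2.1.* Iterating (5) from (9) gives c_{S_n}(E) ≤ e(n/N)c_{S_N}(E) + 4C_3L³. Every set in Algorithm 1 is therefore spread if C_2 is large enough. Summing (4) over the levels above n gives (1), after ε is decreased to absorb the logarithms.

For the last assertion, let ξ_i be independent uniform signs. Symmetrization and the contraction principle [13, Theorem 4.12] bound 𝔼 sup|F_{S_N} − F_∞| by

$$\frac CN+\frac CN\,\mathbb E\Big[\mathbf 1_{\text{typical}}\ \sup_{a\in\mathcal A_{BV}}\Big|\sum_i\xi_iI_a(\omega^i)\Big|\Big].$$

By (12), an atom at scale r has ‖I_f‖₂ ≲ r√N. Using (7), (10) and the subgaussian maximal inequality, the expectation is ≲ √N. Markov's inequality completes the proof. ∎

## B The lower bound

*Proof of Theorem 2.2.* Put λ = N^{ε/20}. Assume that τ ≤ τ̄ for all library paths, and suppose that some n and weights w violate (2). Taking a = 0 gives Σw_i ≤ 2. Call a segment *long* if its length is at least 1/τ̄.

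*Step 1: linearization.* Define a signed measure μ on 𝔹 by

$$\int f\,d\mu=\sum_iw_iI_f(\omega^i)-\mathbb E_Q\big[\mathbf 1_{\tau\le\bar\tau}I_f\big].$$

For a ∈ 𝒜, the function

$$t\mapsto\sum_i w_iW_{ta}(\omega^i)-\mathbb E_Q[\mathbf 1_{\tau\le\bar\tau}W_{ta}]$$

is at most 2N^{−ε}n^{−κ} in absolute value on [0, 1]. Since I_a ≤ 2Mτ̄, its Taylor polynomial at zero of degree CL approximates it within N^{−3} there. Markov's polynomial inequality states that |p′(0)| ≤ 2(deg p)² sup_{[0,1]}|p|. It gives

$$\sup_{a\in\mathcal A}\Big|\int a\,d\mu\Big|\lesssim\lambda^{-20}n^{-\kappa}.\tag{14}$$

Suppose that a path of weight w has a long segment. Take the disk of radius t = cw/τ̄ centered at the midpoint of that segment. By (iii), its μ-measure is at least 2wt − Cτ̄t² ≥ wt. Thus (14) implies

$$w\le\lambda^{-9}\qquad\text{for every path with a long segment.}\tag{15}$$

The main claim is the following deterministic statement.

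**Claim.** *For each dyadic m ∈ [λ⁹, N²] there is a nonrandom family ℰ_m of sets of lines, with log(#ℰ_m) ≲ m/λ and |E| ≲ 1/λ for every member E, that has the following property. If*

$$\sup_{a\in\mathcal A}\Big|\int a\,d\mu\Big|\le D:=\lambda^{-10}m^{-\kappa},$$

*then a single E ∈ ℰ_m contains the lines of all long segments of all paths of weight at least 1/m.*

Steps 2 and 3 prove the claim. Write lines as {x : x·e = p} with |e| = 1, and use the distance min_±(|e ∓ e′| + |p ∓ p′|). Put

$$\rho=m^{-1/2},\qquad r=\rho/\lambda^2,\qquad\psi(t)=\psi_0(t/r)-\lambda^{-1}\psi_0\big(t/(\lambda r)\big).$$

Here ψ_0 is smooth and even, takes values in [0, 1], equals one on [−1, 1], and vanishes outside [−2, 2]. Let g̃_ℓ(x) = ψ(dist(x, ℓ)).

*Step 2: a short description of μ.* For each class we choose g_ℓ = g̃_ℓ ∗ ζ_ℓ, where ζ_ℓ is a probability measure whose projection onto the normal of ℓ is supported in [−r/10, r/10]. Put h(ℓ) = m∫g_ℓ dμ. We show that some member f of a nonrandom family of N^{Cm/λ} functions satisfies

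$$\|h-f\|_{L^2(d\ell)}^2\le\lambda^{-15}.\tag{16}$$

*Disks.* Take ζ_ℓ = δ_0. The function ψ has mean zero and bounded variation, so |ψ̂(t)| ≤ C min(|t|, |t|^{−1}). For the centered disks B_t of radius t, Bessel asymptotics give

$$\int_0^1|\widehat{\mathbf 1_{B_t}}(\xi)|^2dt\ge c(1+|\xi|)^{-3}.$$

The Fourier slice theorem now yields

$$\|h\|_2^2\le Cm^2\!\int\frac{|\hat\mu(\xi)|^2}{(1+|\xi|)^3}\,d\xi\le Cm^2\!\int_0^1\|\mu*\mathbf 1_{B_t}\|_2^2\,dt\le Cm^2D^2= C\lambda^{-20}.$$

Thus f = 0 works.

For the other two classes we use Maurey's sampling argument [16]. Suppose that h is a signed mixture, of total mass at most Z, of functions with squared norm at most V. Averaging q independent draws gives a q-term approximation, with coefficients 0 or ±Z/q, whose squared error is at most Z²V/q. We take q = ⌈m/λ⌉.

*Bounded variation.* Let ζ_ℓ = ζ be a smooth radial probability density of radius r/10, and put u = μ ∗ ζ. The functions cr(1_{±u>0} ∗ ζ) belong to 𝒜_0, so ‖u‖₁ ≤ CD/r. Since h(ℓ) = m∫g̃_ℓ(x)u(x)dx, we may take Z = CmD/r and V = Cr. This gives

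$$Z^2V/q\le Cm^{3/2}\lambda^3D^2=C\lambda^{-17}.$$

*Convex plumes.* Put k = ⌈r^{−1/2}⌉. Inscribe a regular k-gon and its regular 2k-gon refinement in a circle of small fixed radius. Between them lie k triangles Γ_1, …, Γ_k, with bases of order 1/k and heights of order 1/k².

The k-gon together with any subfamily of these triangles is convex. Therefore Σ_p|μ(Γ_p + x)| ≤ CD for almost every x.

Let ζ_p be the uniform density on Γ_p, translated to have barycenter zero, and put u_p(x) = ∫ζ_p(y − x)dμ(y). Integrating the last inequality over x gives Σ_p‖u_p‖₁ ≤ CDk³.

Assign to each line ℓ a triangle p(ℓ) whose base is within the angle C/k of ℓ, and take ζ_ℓ = ζ_{p(ℓ)}. The support condition holds if the circle is small enough. Now h is a mixture of the functions ℓ ↦ g̃_ℓ(x)1{p(ℓ) = p}, with Z = CmDk³ and V = Cr/k. Hence

$$Z^2V/q\le Cm^{7/4}\lambda^4D^2=C\lambda^{-16}.$$

In both cases, rounding the sampled points x to a grid of mesh N^{−C} changes the approximation negligibly. This proves (16).

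*Step 3: locating the lines.* The profile of g_ℓ has mean zero, support in [−3λr, 3λr], and L¹ norm at most Cr. It takes values in [−1/λ, 1] and is at least 1/2 on [−r/2, r/2].

Let s ⊂ 𝔹 be a segment at the angle β to ℓ. Since the profile has mean zero, ∫_s g_ℓ vanishes unless an endpoint of s is within 3λr of ℓ. In every case,

$$\Big|\int_sg_\ell\Big|\le C\min(1,r/\beta),\qquad\int_sg_\ell\ge-2/\lambda.\tag{17}$$

Write h = h_w − h_∞, according to the two terms defining μ. The function h_∞ is nonrandom. Integrating (17) over the lines that pass near the endpoints gives ‖h_w‖₁ ≲ mλr² = λ^{−3}.

Put f̄ = f + h_∞, so that ‖h_w − f̄‖₂² ≤ λ^{−15}. Let E′ be the set of lines ℓ_0 for which the average of |f̄| over the ball B(ℓ_0, r/2) is at least 1/(8τ̄). This set is determined by f. Chebyshev's inequality, applied to the averages of |h_w| and |h_w − f̄|, gives |E′| ≲ λ^{−3}.

Consider the lines outside E′ that carry a long segment of a path of weight at least 1/m. Let ℒ be a maximal ρ-separated subset of them. For ℓ_0 ∈ ℒ, that segment contributes at least 1/(2τ̄) to h_w throughout B(ℓ_0, r/2).

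We bound the negative contributions. Fix any segment s ⊂ 𝔹. A line ℓ_0 ∈ ℒ whose ball is affected by s passes within 4λr = 4ρ/λ of an endpoint of s. The lines of ℒ passing this close to one point have cρ-separated directions. Ordering them by their angle to s and using (17), we obtain

$$\sum_{\ell_0\in\mathcal L}\ \sup_{\ell\in B(\ell_0,r/2)}\Big(\int_sg_\ell\Big)^{-}\le\frac C\lambda+C\sum_{1\le t\le C/\rho}\frac r{t\rho}\lesssim\frac1\lambda.$$

Sum this over the library segments with the coefficients mw_i, whose total is at most 2mτ̄. It follows that all but ≲ m/λ lines of ℒ have h_w ≥ 1/(4τ̄) throughout their balls.

These balls are disjoint and their centers are outside E′. Each therefore contributes at least cr²/τ̄² to ‖h_w − f̄‖₂², so there are ≲ λ^{−15}r^{−2} = mλ^{−11} of them. We conclude that #ℒ ≲ m/λ.

By maximality, every line in the claim lies in the union of E′ and ≲ m/λ balls of radius 2ρ, centered in a fixed ρ-net of the lines meeting 𝔹. This union has measure ≲ 1/λ. Let ℰ_m consist of all unions of this form that obey this measure bound. Its logarithmic cardinality is ≲ m/λ, which proves the claim.

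*Step 4: few paths fit.* Say that a path *fits* E if τ ≤ τ̄ and at least 2k + 1 of its long segments have their lines in E. Discard s_1, pair 2k of these segments in order, and apply (iv) to each pair. For a fixed E ∈ ℰ_m,

$$Q[\omega\text{ fits }E]\le C\bar\tau^{2k}\,(C\bar\tau|E|)^k\le N^{-2},$$

if k = k(ε) is a sufficiently large constant.

The probability that at least t library paths fit E is at most N^{−t}. A union bound shows that, with probability tending to one, every set in every ℰ_m is fitted by ≲ m/λ paths. This event does not depend on n or w.

Every library path of length greater than 4k + 3 has at least 2k + 1 long segments. The constant absorbers α1_𝔹, for 0 ≤ α ≤ M, belong to all three classes. The failure of (2) therefore forces the Laplace transform of the weighted length distribution to be within N^{−ε} of that under Q on [0, M].

By the continuity theorem for Laplace transforms and (v), paths longer than 4k + 3 carry total weight at least some c_* > 0 for all large N. The constant c_* does not depend on n or w.

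Among these paths, those of weight below c_*/(2n) carry at most c_*/2. By (15), each of the others has weight in [1/m, 2/m) for some dyadic m with λ⁹ ≤ m ≤ 4n/c_*. For such m, (14) implies the hypothesis of the claim. The paths in this weight range all fit one set in ℰ_m, so their total weight is ≲ 1/λ.

There are O(L) values of m. The total weight is therefore at most c_*/2 + o(1), a contradiction. ∎
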